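\documentclass[11pt, a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\inte}{int}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Snapback repellers and chaos of the duopoly model of Kopel: A study based on backward orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kopel's duopoly model depends on two adjustment coefficients $\rho_1,\rho_2\in(0,1]$ and two externality parameters $\mu_1,\mu_2>0$. Li, Chen, Niu, and Huang proved that its zero equilibrium is a snapback repeller at the point $\rho_1=\rho_2=5/32$, $\mu_1=\mu_2=59$. Our first objective is to treat the asymmetric model. We prove that if $\rho_1\rho_2\mu_1\mu_2>(5-\rho_1)(5-\rho_2)$, then the zero equilibrium is a snapback repeller and the map has entropy at least $\log 2$ on a compact invariant set. The condition says that both eigenvalues at zero exceed $4$ in modulus, and no smaller constant guarantees the snapback property. Our second objective is a necessary and sufficient condition. In the symmetric model with $\rho\ge 2/3$, we determine exactly the values of $\mu$ for which the zero equilibrium is a snapback repeller. For $\rho\le 2/3$, we show that $1-\rho+\rho\mu\ge 3.55$ is sufficient, so that chaos appears before the diagonal becomes chaotic. Finally, if $\rho_1\mu_1,\rho_2\mu_2\ge 13/2$, the bounded trajectories form a full shift on four symbols, which contains a chaotic subsystem with positive outputs.
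\end{abstract}

\section{Introduction}

Cournot competition can generate complicated dynamics when the reaction functions of the firms are not monotonic. A standard example is the duopoly of Kopel \cite{kopel}, where an externality in the costs leads to logistic reaction functions. With adaptive adjustment, the outputs $(x,y)$ of the two firms evolve under the map
\begin{equation}\label{eq:kopel}
F(x,y)=\bigl((1-\rho_1)x+\rho_1\mu_1y(1-y),\ (1-\rho_2)y+\rho_2\mu_2x(1-x)\bigr),
\end{equation}
where $0<\rho_1,\rho_2\le1$ and $\mu_1,\mu_2>0$. We regard $F$ as a map of $\mathbb R^2$ and write $E_0=(0,0)$ for the zero equilibrium. The model is \emph{symmetric} if $\rho_1=\rho_2=\rho$ and $\mu_1=\mu_2=\mu$.

This map has been studied from many sides. Gardini et al.\ \cite{double} explored the symmetric map with $\mu=4$ by means of critical curves. Agiza \cite{agiza} analyzed the stability of the equilibria of the symmetric model. Bischi et al.\ \cite{bmg} studied multistability under best response ($\rho_1=\rho_2=1$), where $F^2$ splits into two one-dimensional maps. Bischi and Kopel \cite{bk} and Anderson et al.\ \cite{anderson} described basins of attraction.

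Proofs of chaos are less common. Wu et al.\ \cite{wu} found a topological horseshoe with the aid of a computer. C\'anovas and Mu\~noz-Guillermo \cite{canovas} computed the topological entropy of one-dimensional reductions of the model. In particular, the diagonal of the symmetric model is invariant and carries the logistic map with parameter
$$r=1-\rho+\rho\mu,$$
which has positive entropy precisely when $r>r_\infty=3.5699\ldots$. The work closest to ours is that of Li, Chen, Niu, and Huang \cite{lcnh}. Refining the symbolic method of \cite{hn}, they proved that $E_0$ is a snapback repeller of the symmetric model at $(\rho,\mu)=(5/32,59)$ \cite[Theorem 4]{lcnh}, which gives Li--Yorke chaos by Marotto's theorem. Their validation has to be repeated for each parameter point and each return time. We know of no explicit region of chaos that has been established outside the symmetric and best response cases.

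The first goal of this paper is to give such a region. Theorem \ref{thm:asym} shows that $E_0$ is a snapback repeller, and that the entropy is at least $\log2$, whenever
\begin{equation}\label{eq:main}
\rho_1\rho_2\mu_1\mu_2>(5-\rho_1)(5-\rho_2).
\end{equation}
The two firms need not be similar, and one of $\mu_1,\mu_2$ may be arbitrarily small. For $\rho_1=\rho_2=5/32$, the condition reads $\mu_1\mu_2>31^2$, so it contains \cite[Theorem 4]{lcnh}.

The second goal is to decide when $E_0$ is a snapback repeller of the symmetric model, with any return time. The diagonal provides a snapback orbit only for $r>4$. For $2/3\le\rho\le1$, Theorem \ref{thm:exact} shows that the exact condition is $r>r^*(\rho)$, where $r^*(\rho)$ is given by two explicit polynomial equations and is smaller than $4$ unless $\rho=1$. For $0<\rho\le2/3$, Theorem \ref{thm:slow} shows that $r\ge3.55$ is sufficient. Since $3.55<r_\infty$, this yields chaos that the diagonal cannot detect. We also describe all bounded trajectories when $\rho_1\mu_1,\rho_2\mu_2\ge13/2$ (Theorem \ref{thm:shift}).

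We construct backward orbits instead of estimating repelling neighborhoods. This approach to snapback repellers, and the principle that they are born from homoclinic orbits through critical points, are known; see Gardini et al.\ \cite{critical} and Liao and Shih \cite{ls}. Our contribution is to control the backward orbits on whole parameter regions. No proof below relies on a computer.

In Section 2, we recall snapback repellers. Section 3 treats the asymmetric model, and Section 4 the symmetric one. Section 5 describes the bounded trajectories for large parameters. Section 6 concludes.

\section{Preliminaries}

We use the definitions of \cite{lcnh,marotto2}. A closed ball $B$ centered at $E_0$, in some norm, is a \emph{repelling neighborhood} if there is $\kappa>1$ with $\|F(z)-F(\tilde z)\|>\kappa\|z-\tilde z\|$ for all distinct $z,\tilde z\in B$. If such a ball exists, $E_0$ is a \emph{repeller}. A point $z$ is \emph{regular} if $\det F'(z)\ne0$.

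\begin{definition}
The equilibrium $E_0$ is a \emph{snapback repeller} if some repelling neighborhood contains a point $z\neq E_0$ such that, for some $n>1$, we have $F^n(z)=E_0$ and the points $F(z),\dots,F^n(z)$ are regular.
\end{definition}

\begin{lemma}[Marotto's theorem \cite{marotto1,marotto2}]\label{lem:marotto}
A continuously differentiable map with a snapback repeller is chaotic in the sense of Li--Yorke. That is, it has periodic points of all sufficiently large periods, and there is an uncountable set any two distinct points $z,\tilde z$ of which satisfy
$$\liminf_{n\to\infty}\|F^n(z)-F^n(\tilde z)\|=0<\limsup_{n\to\infty}\|F^n(z)-F^n(\tilde z)\|.$$
\end{lemma}

Let $\W$ be the set of points $z_0$ for which there are regular points $z_1,z_2,\dots$ with $F(z_{n+1})=z_n$ for $n\ge0$ and $z_n\to E_0$. A point that has a regular preimage in $\W$ is itself in $\W$. The next lemma is standard (cf.\ \cite{critical,ls}).

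\begin{lemma}\label{lem:W}
The equilibrium $E_0$ is a repeller if and only if both eigenvalues of $F'(E_0)$ exceed $1$ in modulus. In this case $\W$ is open, and $E_0$ is a snapback repeller if and only if it has a regular preimage in $\W\setminus\{E_0\}$.
\end{lemma}

\begin{proof}
If the eigenvalues exceed $1$ in modulus, then $\|F'(E_0)^{-1}\|<1$ in a suitable norm, and a small ball is a repelling neighborhood. Conversely, on any repelling neighborhood $B$ we have $\|F'(z)\xi\|\ge\kappa\|\xi\|$ for all $\xi$. This gives the condition on the eigenvalues and shows that all points of $B$ are regular.

The map $F$ is injective on $B$, fixes $E_0$, and sends $\partial B$ outside $B$. By invariance of domain, $F(B)\supset B$. The inverse is a contraction of $B$, so $B\subset\W$. The inverse function theorem now shows that $\W$ is open. If $E_0$ is a snapback repeller, the last point of the snapback orbit that differs from $E_0$ is the required preimage. Conversely, the backward orbit of such a preimage enters $B\setminus\{E_0\}$.
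\end{proof}

Throughout the paper, we denote
$$b_i=1-\rho_i\in[0,1),\qquad a_i=\rho_i\mu_i,\qquad k=a_1a_2.$$
The eigenvalues $\lambda_-<\lambda_+$ of $F'(E_0)$ are the roots of $(\lambda-b_1)(\lambda-b_2)=k$. They satisfy $\lambda_-<1$ and $\lambda_+\ge|\lambda_-|$. Hence, for $c\ge1$, both exceed $c$ in modulus if and only if $k>(c+b_1)(c+b_2)$. Condition \eqref{eq:main} is the case $c=4$.

\section{Snapback Repellers and Chaos in the Asymmetric Model}

In this section we use the coordinates $(x,w)$ with $w=a_1y$. The image $(x',w')$ of $(x,w)$ is
\begin{equation}\label{eq:xw}
x'=b_1x+w(1-w/a_1),\qquad w'=b_2w+kx(1-x).
\end{equation}
We look for a trapezoid that covers itself twice.

\begin{proposition}\label{prop:trap}
Assume \eqref{eq:main}. Let $0\le m\le1/5$, $u=b_1+m$, and $v=2(1+m)$. Suppose that $a_1>4(1+m)$ and
\begin{equation}\label{eq:m}
km\ge u+b_1b_2v+\max\{(b_2-b_1)v,\ (b_1-b_2)u\}.
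\end{equation}
Then every point of
$$\Omega=\left\{(x,w):\ -u\le w\le v,\ \ \left|x-\tfrac12\right|\le\tfrac12+\tfrac{u+b_2w}{k}\right\}$$
has a regular preimage in each of the sets $\Omega_\pm=\Omega\cap\{\pm(x-\frac12)\ge\frac17\}$.
\end{proposition}

\begin{proof}
Fix $(x',w')\in\Omega$. For $w\in[-u,v]$, put
$$q(w)=\frac{b_2w-w'}{k},\qquad x_\pm(w)=\frac12\pm\sqrt{\frac14+q(w)}.$$
Since $u+v\le18/5$ and $k>16$, the radicand exceeds $1/40$. Therefore
$$\tfrac17<\left|x_\pm(w)-\tfrac12\right|\le\tfrac12+q(w)\le\tfrac12+\tfrac{u+b_2w}{k}.$$
Thus $(x_\pm(w),w)$ lies in $\Omega_\pm$, and $-q(w)\le x_\pm(w)\le1+q(w)$. This point solves the second equation of \eqref{eq:xw}. It solves the first one if $w$ is a zero of
$$g_\pm(w)=w(1-w/a_1)+b_1x_\pm(w)-x'.$$
Using the bounds on $x_\pm$ and $x'$, the inequality $a_1>2v$, and \eqref{eq:m}, we obtain
\begin{align*}
g_\pm(-u)&\le-m+\frac{u-b_1b_2u+(b_2-b_1)w'}{k}\le0,\\
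g_\pm(v)&>m-\frac{u+b_1b_2v+(b_2-b_1)w'}{k}\ge0.
\end{align*}
Hence $g_\pm$ has a zero in $[-u,v)$.

The Jacobian determinant of \eqref{eq:xw} at $(x_\pm(w),w)$ equals $k(2x_\pm(w)-1)g_\pm'(w)$, where
$$g_\pm'(w)=1-\frac{2w}{a_1}\pm\frac{b_1b_2}{2k\sqrt{1/4+q(w)}}.$$
We have $g_+'>0$ on $[-u,v]$. The function $g_-'$ is concave, and it is positive at $-u$ because $2k/\sqrt{40}>1$. If $g_-'(w_0)\le0$ at a zero $w_0$ of $g_-$, then $g_-'\le0$ on $[w_0,v]$, which contradicts $g_-(v)>0$. So both preimages are regular.
\end{proof}

\begin{theorem}\label{thm:asym}
Let $0<\rho_1,\rho_2\le1$ and $\mu_1,\mu_2>0$ satisfy $\rho_1\rho_2\mu_1\mu_2>(5-\rho_1)(5-\rho_2)$. Then $E_0$ is a snapback repeller of map \eqref{eq:kopel}, which is therefore chaotic in the sense of Li--Yorke. Furthermore, $F$ has a compact forward invariant set on which it is semiconjugate to the full shift on two symbols. Its topological entropy on this set is at least $\log2$.
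\end{theorem}

\begin{proof}
We first show that Proposition \ref{prop:trap} applies to one of the two labelings of the firms. Suppose that $b_1\le b_2$, and put
$$m_1=\frac{b_1+2b_2}{15+2b_2},\qquad m_2=\frac{b_1+b_2+b_2^2}{15+2b_2}.$$
Both numbers lie in $[0,1/5]$. By \eqref{eq:main}, $k>16+4b_1+4b_2$. For $m=m_1$, the right-hand side of \eqref{eq:m} is at most
$$u+b_2v=b_1+2b_2+(1+2b_2)m_1=(16+4b_2)m_1\le km_1.$$
For $m=m_2$ and with the firms interchanged, it equals
\begin{align*}
&b_2(1+b_1+b_2)+(1+b_2-b_1+2b_1b_2)m_2\\
&\qquad\le b_1+b_2+b_2^2+(1+2b_2)m_2=(16+4b_2)m_2\le km_2.
\end{align*}
Moreover,
\begin{align*}
&(15+2b_2)^2\bigl[4+b_1+b_2-4(1+m_1)(1+m_2)\bigr]\\
&\qquad=b_2(45-32b_2-12b_2^2)+b_1(105+32b_2-4b_1)\ge0.
\end{align*}
Thus $a_1a_2>16(1+m_1)(1+m_2)$, so $a_1>4(1+m_1)$ or $a_2>4(1+m_2)$. We now drop the assumption $b_1\le b_2$ and label the firms so that the proposition applies.

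The point $E_0$ belongs to $\Omega_-$. Choose a regular preimage $z_1\in\Omega_+$ of $E_0$, and then regular preimages $z_{n+1}\in\Omega_-$ of $z_n$ for $n\ge1$. On $\Omega_-$ we have $1-x\ge1/2$ and $1-w/a_1\ge1/2$, so \eqref{eq:xw} gives
$$|x'|\ge\tfrac12|w|-b_1|x|,\qquad |w'|\ge\tfrac k2|x|-b_2|w|.$$
In the norm $\|(x,w)\|=(4+b_2)|x|+|w|$, the inequality $k>(4+b_1)(4+b_2)$ yields
$$\|(x',w')\|\ge\left(2-\tfrac{b_1}2\right)(4+b_2)|x|+\left(2-\tfrac{b_2}2\right)|w|\ge\tfrac32\|(x,w)\|.$$
Hence $z_n\to E_0$ and $z_1\in\W$. By Lemmas \ref{lem:W} and \ref{lem:marotto}, $E_0$ is a snapback repeller and $F$ is chaotic.

Finally, $\Omega_+$ and $\Omega_-$ are disjoint compact sets, and the image of each contains both. The points whose trajectories stay in $\Omega_+\cup\Omega_-$ form a compact forward invariant set. Its itinerary map to $\{+,-\}^{\mathbb N}$ is continuous and, by compactness, onto. The proof is complete.
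\end{proof}

\begin{remark}
The theorem says that $E_0$ is a snapback repeller whenever both of its eigenvalues exceed $4$ in modulus. The constant is optimal: for $\rho_1=\rho_2=1$ and $\mu_1=\mu_2=4$, the eigenvalues are $\pm4$, and $E_0$ is not a snapback repeller by Theorem \ref{thm:exact}. Condition \eqref{eq:main} is not necessary in general. However, it has the right order for all $\rho_1,\rho_2$, since $E_0$ is a repeller only if $\rho_1\rho_2\mu_1\mu_2>(2-\rho_1)(2-\rho_2)$.
\end{remark}

\section{Snapback Repellers in the Symmetric Model}

In the symmetric case, put
$$b=1-\rho,\qquad a=\rho\mu,\qquad t=\frac{a+b}2=\frac r2,\qquad C=t^2-t.$$
In the affine coordinates $s=t-a(x+y)/2$ and $d=a(x-y)/2$, the map becomes
\begin{equation}\label{eq:sym}
F(s,d)=\bigl(s^2+d^2-C,\ 2(b-s)d\bigr),\qquad \det F'(s,d)=4\bigl(d^2+s(b-s)\bigr).
\end{equation}
It commutes with the reflection $d\mapsto-d$. We have $E_0=(t,0)$, with eigenvalues $2t$ and $2(b-t)$, and $E_0$ is a repeller if and only if $t>b+1/2$. We assume this inequality until the conclusion of the proof of Theorem \ref{thm:exact}. The preimages of $E_0$ are then
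$$(\pm t,0)\quad\text{and}\quad(b,\pm\delta),\qquad\text{where }\delta=\sqrt{t^2-b^2}.$$
All four are regular. We write $Z_1=(b,\delta)$.

\subsection{Preimages}

We begin with the familiar situation on the diagonal.

\begin{lemma}\label{lem:diag}
If $t>2$, then $E_0$ is a snapback repeller.
\end{lemma}

\begin{proof}
Put $s_1=-t$. Let $s_2=\sqrt{t^2-2t}$, unless this number equals $b$, in which case let $s_2=-b$. For $n\ge2$, put $s_{n+1}=\sqrt{s_n+C}$. Since $C>2$, we have $s_n>1$ for $n\ge3$, and $s_n\to t$. No $s_n$ equals $0$ or $b$, so the points $(s_n,0)$ are regular. Thus $(-t,0)\in\W$.
\end{proof}

For $N\ge0$, let $\sigma_N\ge0$ and $H(N)$ be defined by
\begin{equation}\label{eq:H}
N=2\sigma_N^2+b\sigma_N,\qquad H(N)=2\sqrt{\sigma_N(\sigma_N+b)^3}.
\end{equation}
The preimages of a point with first coordinate $N-C$ lie on the circle $s^2+d^2=N$. On the arc of this circle where $s\le b$ and $d\ge0$, the second component of $F$ is
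$$\varphi_N(s)=2(b-s)\sqrt{N-s^2}.$$
For $N>0$, this function is strictly log-concave and vanishes at both ends of the arc. Its derivative is $-\det F'(s,d)/(2d)$, and its maximum is $\varphi_N(-\sigma_N)=H(N)$. On the whole circle, $|2(b-s)d|\le\varphi_N(-|s|)$. Consequently,
$$F(\mathbb R^2)=D:=\{(s,d):\ s+C\ge0,\ |d|\le H(s+C)\}.$$

Let $Z=(s,d)\in D$ with $d>0$, and let $N=s+C$. The preimages of $Z$ with first coordinate less than $b$ are a point $L(Z)$ on the increasing part of $\varphi_N$ and a point $M(Z)$ on the decreasing part. They depend continuously on $Z$. They are regular if $Z\in\inte D$, and they coincide and are singular if $Z\in\partial D$. Writing either of them as $(-\sigma,e)$, we have $e>0$ and
\begin{equation}\label{eq:pre}
\sigma^2+e^2=s+C,\qquad 2e(b+\sigma)=d.
\end{equation}
At $L(Z)$, we have $\sigma\ge\sigma_N>0$ and $e^2\le\sigma(\sigma+b)$. At $M(Z)$, we have $\sigma\le\sigma_N$ and $e^2\ge\sigma(\sigma+b)$, with strict inequalities if $Z\in\inte D$.

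\begin{lemma}\label{lem:H}
The function $H(N)-N$ is nondecreasing, and
\begin{gather}
N+b\sqrt{2N}\le H(N)\le N+b\sqrt{2N}+\tfrac14b^2,\label{eq:H1}\\
H(N)\le\tfrac43\left(N+\tfrac97b^2\right),\label{eq:H2}\\
H(N)^2\ge N^2+4b^2N.\label{eq:H3}
\end{gather}
Furthermore, $L(Z)\in D$ implies $M(Z)\in D$.
\end{lemma}

\begin{proof}
From \eqref{eq:H}, we get $H'(N)=\sqrt{1+b/\sigma_N}\ge1$ for $N>0$, and
$$H(N)^2-N^2-4b^2N=8b\sigma_N^3+3b^2\sigma_N^2\ge0.$$
The lower bound in \eqref{eq:H1} is $\varphi_N(-\sqrt{N/2})$. If $\sigma^2+e^2=N$, then
$$2e(b+\sigma)=N+b(\sigma+e)+b(e-\sigma)-(e-\sigma)^2\le N+b\sqrt{2N}+\tfrac14b^2$$
and
$$2e(b+\sigma)\le\tfrac43e^2+\tfrac34(b+\sigma)^2\le\tfrac43e^2+\tfrac43\sigma^2+\tfrac{12}7b^2.$$
These give the two upper bounds.

Let $L(Z)=(-\sigma,e)\in D$ and $M(Z)=(-\tilde\sigma,\tilde e)$. Then $\tilde\sigma\le\sigma$, so $\tilde e\ge e$ by \eqref{eq:pre}. Also $(\tilde\sigma+\tilde e)^2=s+C+d-2b\tilde e\le(\sigma+e)^2$. Hence $\tilde e\le H(C-\sigma)+\sigma-\tilde\sigma\le H(C-\tilde\sigma)$.
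\end{proof}

\subsection{A finite criterion}

The following proposition is the key step. It shows that a short backward orbit of the right type can always be completed to a homoclinic one. The completion first approaches the equilibrium $E_1=(1-t,0)$ and then follows the diagonal back to $E_0$.

\begin{proposition}\label{prop:finite}
Let $0\le b<1$ and $33/20\le t\le2$. If $Z_1$, $Z_2=M(Z_1)$, and $L(Z_2)$ belong to $\inte D$, then $E_0$ is a snapback repeller.
\end{proposition}

\begin{proof}
Write $Y_n=L^n(Z_2)=(-\sigma_n,e_n)$ for $n\ge1$, as long as it is defined. Suppose that $Y_n\in\inte D$, and put $\theta=\sigma_{n+1}/(b+\sigma_{n+1})\in(0,1]$. By \eqref{eq:pre},
\begin{equation}\label{eq:pm}
(\sigma_{n+1}\pm e_{n+1})^2=C-\sigma_n\pm\theta e_n.
\end{equation}
Since $e_n^2+b^2/4\le(\sigma_n+b/2)^2$, the Cauchy--Schwarz inequality gives $\theta e_n+\frac b2\sqrt{1-\theta^2}\le\sigma_n+\frac b2$. Using $b\theta=\sigma_{n+1}(1-\theta)$, we obtain
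$$\theta e_n-\sigma_n\le\frac{b\theta^2}{2(1+\sqrt{1-\theta^2})}\le\sigma_{n+1}\frac{\theta(1-\theta)}{2(2-\theta^2)}\le\frac3{40}\sqrt C.$$
The last step uses $\sigma_{n+1}\le\sqrt C$ and $17\theta^2-20\theta+6>0$. Now $C\ge1.0725$, so
$$C(C-1)^2>0.00563>(3/40)^2,$$
that is, $C+\frac3{40}\sqrt C<C^2$. Hence $e_{n+1}<C-\sigma_{n+1}$ by \eqref{eq:pm}, and $Y_{n+1}\in\inte D$ by \eqref{eq:H1}. By induction, all $Y_n$ are defined, regular, and in $\inte D$. Moreover, for $n\ge2$ the interval $I_n=[-\sigma_n-e_n,-\sigma_n+e_n]$ lies in $(-C,\infty)$.

Next we prove that $Y_n\to E_1$. For $n\ge2$ and $N=C-\sigma_n$, we have $\varphi_N(-\sqrt{N/2})\ge N>e_n$, so $\sigma_{n+1}>e_{n+1}$. Thus \eqref{eq:pm} gives
$$I_{n+1}\subset\ell(I_n),\qquad\text{where }\ell(s)=-\sqrt{s+C}.$$
In particular, $I_3\subset[-C,0]$. As $C>1$, the decreasing function $\ell$ maps $[-C,0]$ into itself. The nested intervals $\ell^n([-C,0])$ shrink to an interval $[\alpha,\beta]$ with $\ell(\alpha)=\beta$ and $\ell(\beta)=\alpha$. If $\alpha\ne\beta$, these equations give $\alpha+\beta=-1$ and $\alpha\beta=1-C<0$, which is impossible for $\alpha,\beta\le0$. So $\alpha=\beta=1-t$, and $Y_n\to E_1$.

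The point $P=(t-1,0)$ satisfies $F(P)=E_1$. It belongs to $\W$, because the successive images of $t-1$ under $s\mapsto\sqrt{s+C}$ exceed $1$ and tend to $t$. If $b\ne t-1$, then $P$ is regular, so $E_1\in\W$. Since $\W$ is open, $Y_n\in\W$ for large $n$.

If $b=t-1$, the only preimages of $E_1$ are $(\pm b,0)$. The first coordinate of $M(Y_n)$ is at least $-\sqrt{(C-\sigma_n)/2}$, which tends to $-b/\sqrt2$. Hence the regular points $M(Y_n)$ tend to $P$, and again $Y_n\in\W$ for large $n$.

In both cases, it follows that $Z_2$ and $Z_1$ lie in $\W$. Lemma \ref{lem:W} completes the proof.
\end{proof}

\subsection{When exactly is (0,0) a snapback repeller?}

We call $z$ a \emph{third preimage} of $E_0$ if $F^3(z)=E_0\ne F^2(z)$, and we call it \emph{nondegenerate} if $\det(F^3)'(z)\ne0$. For $\sigma\ge0$, the critical point $(-\sigma,\sqrt{\sigma(\sigma+b)})$ is sent by $F^2$ to $(b,\pm\delta)$ if and only if
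\begin{equation}\label{eq:threshold}
\left\{
\begin{aligned}
&(2\sigma^2+b\sigma-C)^2+4\sigma(\sigma+b)^3=C+b,\\
&16\,\sigma(\sigma+b)^3\,(C+b-2\sigma^2-b\sigma)^2=t^2-b^2.
\end{aligned}\right.
\end{equation}
Recall that $b=1-\rho$, $t=r/2$, and $C=t^2-t$.

\begin{theorem}\label{thm:exact}
Let $2/3\le\rho\le1$. There is a smallest $r\ge33/10$ for which \eqref{eq:threshold} has a solution $\sigma\ge0$; denote it by $r^*(\rho)$. Then $33/10<r^*(\rho)<4$ for $\rho<1$, and $r^*(1)=4$. In the symmetric model, for every $\mu>0$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $E_0$ is a snapback repeller.
\item[(ii)] $E_0$ is a repeller and has a nondegenerate third preimage.
\item[(iii)] $1-\rho+\rho\mu>r^*(\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $b\in[0,1/3]$, and let $T$ be the set of $t\in(b+1/2,2]$ for which $Z_1\in D$ and $Z_2=M(Z_1)\in D$. Whenever $Z_1\in D$, we write $Z_2=(-\sigma,e)$, so that
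\begin{equation}\label{eq:Z2}
\sigma^2+e^2=C+b,\qquad 2e(b+\sigma)=\delta.
\end{equation}
For $1/2\le t\le2$, we have $3\delta^2-5(C+b)=t(5-2t)-5b-3b^2\ge0$. Therefore
\begin{equation}\label{eq:sigma}
b+\sigma\ge\frac{\delta}{2\sqrt{C+b}}\ge\sqrt{\frac5{12}}>0.64,\qquad\text{and so }\sigma>0.3.
\end{equation}

\emph{Step 1: if $t<2$ and $E_0$ has a third preimage $z$, then $t\in T$.}
The point $(-t,0)$ is not in $D$, since $C<t$. After a reflection, we may therefore assume that $F^2(z)=Z_1$. Suppose that $Z_1$ has a preimage $(b+\eta,d)$ with $\eta\ge0$. Then $2\eta|d|=\delta$ and $d^2\le C+b\le\delta^2$, so $\eta\ge1/2$. This leads to the contradiction
$$\delta\le\eta^2+d^2=C+b-b^2-2b\eta\le C-b^2<t-b^2\le\delta,$$
where the last inequality holds because $2t\ge1+b^2$. Hence the point $F(z)\in D$ is $L(Z_1)$ or $M(Z_1)$. By Lemma \ref{lem:H}, $t\in T$.

\emph{Step 2: $T\subset(33/20,2]$.}
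For $t\in T$, it follows from \eqref{eq:Z2} and \eqref{eq:H2} that
$$\sqrt{t^2-\tfrac19}\le\delta\le\tfrac83(b+\sigma)\left(C-\sigma+\tfrac97b^2\right)\le\tfrac23\left(C+b+\tfrac97b^2\right)^2\le\tfrac23\left(t^2-t+\tfrac{10}{21}\right)^2.$$
The first expression is concave in $t$ and the last one is convex. At $t=1/2$, the first exceeds $0.37$ and the last is below $0.04$. At $t=33/20$, the first exceeds $1.61$ and the last is below $1.6$. So the inequality fails on all of $[1/2,33/20]$.

\emph{Step 3: $T$ has a smallest element $t^*$, and $t^*<2$ if and only if $b>0$.}
The set $T$ is closed, by Step 2 and continuity. If $b=0$, then $H(N)=N$, so $Z_1\in D$ forces $t=2$. In that case $Z_2=(-1,1)\in\partial D$, and thus $T=\{2\}$.

Let $b>0$ and $t=2$. Then $\varphi_{2+b}(-1)=2(1+b)^{3/2}>\delta$, so $Z_1\in\inte D$ and $\sigma<1$. With $N=2-\sigma>1$, we have
$$e^2=2-\sigma^2+b\le N^2+b<(N+b)^2\le H(N)^2.$$
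Hence $Z_2\in\inte D$, and $T$ contains all $t$ slightly smaller than $2$.

\emph{Step 4: if $t^*<t\le2$, then $Z_1,Z_2\in\inte D$.}
In this step, primes denote derivatives with respect to $t$. On $[t^*,2]$ we have $C'=2t-1>2>t/\delta=\delta'>0$. So $H(C+b)-\delta$ is strictly increasing, and $Z_1\in\inte D$ for $t>t^*$. Consequently, $Z_2$ is continuous on $[t^*,2]$ and differentiable on $(t^*,2]$. On the latter interval,
$$\Delta:=2\bigl(e^2-\sigma(\sigma+b)\bigr)>0,\qquad\varepsilon:=e-\sigma>0.$$
Differentiating \eqref{eq:Z2}, we find $\Delta\sigma'=e\delta'-(b+\sigma)C'$ and $\Delta e'=eC'-\sigma\delta'>0$. Hence
$$\Delta\,(C-\sigma-e)'=(\Delta+b-\varepsilon)C'-\varepsilon\delta'.$$
We claim that $\Delta>2\varepsilon-b$. This is clear if $2\varepsilon\le b$. Otherwise, it follows from the identity $\Delta=(2\varepsilon-b)(\sigma+e)+b\varepsilon$, because $\sigma+e\ge\sqrt{C+b}>1$. Thus $(C-\sigma)'>e'>0$. By Lemma \ref{lem:H}, $H(C-\sigma)-e$ is strictly increasing on $[t^*,2]$. It is nonnegative at $t^*$, so $Z_2\in\inte D$ for $t>t^*$.

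\emph{Step 5: if $t^*<t\le2$, then $L(Z_2)\in\inte D$.}
Write $L(Z_2)=(-\hat\sigma,\hat e)$, so that $\hat\sigma^2+\hat e^2=C-\sigma$. By \eqref{eq:sigma}, $b\le1/3$, and $C>1$,
$$(\hat\sigma+\hat e)^2\le2(C-\sigma)<2C-1+2(b-0.14)\le C^2+1.16\,b\le(C+0.58\,b)^2.$$
Moreover, $N=C-\hat\sigma$ satisfies
$$N\ge C-\frac{1+\hat\sigma^2}2\ge\frac{C-1+\sigma}2>0.18.$$
Hence $\hat e<N+0.58\,b\le N+b\sqrt{2N}\le H(N)$.

\emph{Step 6: there is no nondegenerate third preimage for $t\le t^*$.}
For $t<t^*$, this follows from Step 1. Let $t=t^*$ and $b>0$. By the implicit function theorem, a nondegenerate third preimage would persist for slightly smaller $t$, contrary to Step 1. If $b=0$ and $t=2$, the preimages of $(-2,0)$ and $(0,\pm2)$ are the origin of the $(s,d)$-plane and the points $(\pm1,\pm1)$. All of them are singular.

\emph{Step 7: $r^*(\rho)=2t^*$.}
A solution of \eqref{eq:threshold} provides a third preimage. By Step 1, there is none for $33/20\le t<t^*$. It remains to show that $Z_2\in\partial D$ at $t=t^*$, for then the critical point $L(Z_2)$ provides a solution. For $b=0$, this was seen in Step 3.

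Let $b>0$. By the minimality of $t^*$, one of $Z_1,Z_2$ lies on $\partial D$. Suppose that $Z_1$ does. Then
$$e^2=\sigma(\sigma+b),\qquad 2\sigma^2+b\sigma=C+b>1,\qquad\sigma(\sigma+b)^3=\delta^2/4\le1.$$
The second relation gives $\sigma>1/2$. Hence $(\sigma+b/2)^4<\sigma(\sigma+b)^3\le1$, that is, $1-\sigma>b/2$. Therefore $N=C-\sigma\ge0$ satisfies
$$N=\sigma-(1-\sigma)(2\sigma+b)<\sigma-b\sigma-\tfrac12b^2.$$
On the other hand, $e\ge\sigma+\frac b2-\frac{b^2}{8\sigma}\ge\sigma+\frac b2-\frac{b^2}4$. Thus
$$e-N>b\left(\sigma+\tfrac12\right)+\tfrac14b^2\ge b\sqrt{2\sigma}+\tfrac14b^2\ge b\sqrt{2N}+\tfrac14b^2.$$
By \eqref{eq:H1}, this contradicts $Z_2\in D$. So $Z_2\in\partial D$.

\emph{Conclusion.} Steps 2, 3, and 7 give the bounds on $r^*(\rho)$. Each of (i)--(iii) implies $t>b+1/2$. Statement (i) implies (ii) by Lemma \ref{lem:W}, and (ii) implies (iii) by Steps 6 and 7. Finally, (iii) implies (i) by Lemma \ref{lem:diag} if $t>2$, and by Steps 4 and 5 and Proposition \ref{prop:finite} if $t^*<t\le2$.
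\end{proof}

\begin{remark}
Take $(\rho,\mu)=(2/3,9/2)$. Then $r=10/3$, $C=10/9$, and $\delta^2=8/3$. We have
$$\varphi_{13/9}(-0.385)^2>2.67>\delta^2>2.65>\varphi_{13/9}(-0.38)^2.$$
So $Z_1\in\inte D$, and $Z_2=(-\sigma,e)$ satisfies $0.38<\sigma<0.385$. It follows that $e^2<1.31$ and $N=C-\sigma>0.726$. Then $\sigma_N>0.524$ and $H(N)^2>1.32$, so $Z_2\in\inte D$. Therefore $33/10<r^*(2/3)<10/3$, which means that the threshold value of $\mu$ lies between $4.45$ and $4.5$. At $\mu=4.5$ the map is chaotic, although the only periods on the diagonal are $1$ and $2$.
\end{remark}

\subsection{Slow adjustment}

For smaller $\rho$, Proposition \ref{prop:finite} gives a uniform sufficient condition.

\begin{theorem}\label{thm:slow}
In the symmetric model, let $0<\rho\le2/3$ and $1-\rho+\rho\mu\ge71/20$. Then $E_0$ is a snapback repeller, and the map is chaotic in the sense of Li--Yorke.
\end{theorem}

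\begin{proof}
We have $1/3\le b<1$, $t\ge71/40>b+1/2$, and $C>11/8$. By Lemma \ref{lem:diag}, we may assume that $t\le2$. We verify the hypotheses of Proposition \ref{prop:finite}. Direct calculations give
\begin{align*}
\varphi_{C+b}\left(b-\tfrac12\right)^2-\delta^2&=2b-\tfrac14-t<0,\\
\varphi_{C+b}\left(b-\tfrac34\right)^2-\delta^2&=\tfrac14t(5t-9)+\left(\tfrac{45}8b-\tfrac54b^2-\tfrac{81}{64}\right)>-0.06+0.47>0.
\end{align*}
Hence $Z_1\in\inte D$, and $Z_2=M(Z_1)=(s,d)$ satisfies $b-3/4<s<b-1/2$. Thus $N=C+s>23/24$, and $b\sqrt{2N}>0.45$. By \eqref{eq:H1},
$$H(N)^2>(N+0.45)^2>N+\tfrac34>C+b\ge d^2.$$
So $Z_2\in\inte D$.

Write $L(Z_2)=(-\sigma,e)$. Then
\begin{equation}\label{eq:disc}
\sigma^2+e^2=C+s<C+b-\tfrac12.
\end{equation}
Since $C^2-C>1/2$, the number $\nu=C-\sigma$ is positive. Suppose that $L(Z_2)\notin\inte D$, that is, $e\ge H(\nu)$. By \eqref{eq:H3},
$$\sigma^2+e^2\ge C^2-2(C-2b^2)\nu+2\nu^2\ge C^2-\tfrac12\max\{C-2b^2,0\}^2.$$
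This contradicts \eqref{eq:disc} provided that
$$\Phi(C):=C^2-C+\tfrac12-b-\tfrac12\max\{C-2b^2,0\}^2\ge0.$$
The function $\Phi$ is increasing for $C\ge1$, so it suffices to check $C=11/8$. If $2b^2\ge11/8$, then $\Phi(11/8)=65/64-b>0$. Otherwise $b<5/6$, and
$$\Phi(11/8)=\tfrac9{128}+b\,\psi(b),\qquad\psi(b)=\tfrac{11}4b-2b^3-1.$$
The function $\psi$ is concave, with $\psi(1/3)=-17/108$, $\psi(3/7)>0$, and $\psi(5/6)>0$. So on $[1/3,5/6]$ we have $b\,\psi(b)\ge-\frac37\cdot\frac{17}{108}>-\frac9{128}$. Hence $L(Z_2)\in\inte D$, which completes the proof.
\end{proof}

\section{Bounded Trajectories and Positive Outputs}

The orbits constructed above may involve negative outputs. Moreover, the trajectory simulated in \cite{lcnh} at $(\rho,\mu)=(5/32,59)$ appears to diverge. The next theorem addresses both points in a region that contains this parameter point, where $\rho\mu=295/32$. Its proof follows the classical argument for large parameters, as in the anti-integrable limit \cite{aa}. A similar description for a different coupling of two logistic maps is reviewed in \cite{rsv}.

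\begin{theorem}\label{thm:shift}
Suppose that $\rho_1\mu_1\ge13/2$ and $\rho_2\mu_2\ge13/2$. Let $K$ be the set of points with bounded trajectories under map \eqref{eq:kopel}. Then $K$ is a Cantor set of Lebesgue measure zero, and $F|_K$ is topologically conjugate to the one-sided full shift on four symbols. Furthermore, $K\cap\{x>0,\ y>0\}$ contains a compact invariant set with entropy $\log\frac{1+\sqrt5}2$.
\end{theorem}

\begin{proof}
Let $Q=[-1/5,6/5]^2$. For a bounded trajectory $(x_n,y_n)$, let $1/2+m$ be the supremum of all the numbers $|x_n-1/2|$ and $|y_n-1/2|$. If $m\ge0$, then
$$a_1\left(\left(y_n-\tfrac12\right)^2-\tfrac14\right)=b_1x_n-x_{n+1}\le1+2m,$$
and likewise with the firms interchanged. So $\frac{13}2m(1+m)\le1+2m$, which forces $m<1/5$. Hence $K\subset Q$.

For $(x,y),(x',y')\in Q$, both $|x'-b_1x|$ and $|y'-b_2y|$ are at most $7/5$. Fix $(x',y')\in Q$. For each of the four choices of signs, the map
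$$(x,y)\mapsto\left(\frac12\pm\sqrt{\frac14-\frac{y'-b_2y}{a_2}},\ \frac12\pm\sqrt{\frac14-\frac{x'-b_1x}{a_1}}\right)$$
sends $Q$ continuously into itself, since the radicands lie in $(0,0.49)$. By Brouwer's theorem it has a fixed point, which is a preimage of $(x',y')$. On $Q\cap F^{-1}(Q)$, we have
$$a_2|1-2x|\ge\sqrt{a_2(a_2-28/5)}>\tfrac{12}5,\qquad\text{and similarly }a_1|1-2y|>\tfrac{12}5.$$
Thus the signs of $x-1/2$ and $y-1/2$ split $Q\cap F^{-1}(Q)$ into four disjoint compact sets, each of which is mapped onto $Q$. For two points $(x,y)$ and $(\tilde x,\tilde y)$ of the same set, the images satisfy
$$|x'-\tilde x'|\ge a_1|1-y-\tilde y|\,|y-\tilde y|-|x-\tilde x|\ge\tfrac{12}5|y-\tilde y|-|x-\tilde x|,$$
and likewise for the second coordinates. So $F$ expands the maximum norm on each set by at least $7/5$. The four inverse branches are therefore contractions of $Q$ with disjoint images, and the itinerary map conjugates $F|_K$ to the full shift. On these sets $|\det F'|>119/25$. Hence the area of $\bigcap_{j=0}^nF^{-j}(Q)$ is at most $(100/119)^n$ times that of $Q$, and $K$ has measure zero.

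Finally, consider the itineraries that use only the symbols $(+,+)$ and $(-,-)$ and never use $(-,-)$ twice in a row. They form the golden mean shift, whose entropy is $\log\frac{1+\sqrt5}2$. At a symbol $(+,+)$, both outputs exceed $1/2$. At a symbol $(-,-)$, we have $x_{n+1}>1/2>b_1x_n$. Then $y_n(1-y_n)>0$, so $y_n>0$, and in the same way $x_n>0$.
\end{proof}

\section{Concluding Remarks}

We extended the snapback theorem of \cite{lcnh} from one symmetric parameter point to the explicit region \eqref{eq:main} of the four-parameter model, with an optimal constant in the eigenvalue condition and a lower bound on the entropy (see Theorem \ref{thm:asym}). In the symmetric model with $\rho\ge2/3$, we found the exact threshold for $E_0$ to be a snapback repeller. Once $E_0$ is a repeller, its third preimages decide the question for all return times at once (see Theorem \ref{thm:exact}). For every $\rho\le2/3$, the symmetric map becomes chaotic before its diagonal does (see Theorem \ref{thm:slow}). If $\rho_1\mu_1,\rho_2\mu_2\ge13/2$, chaos occurs with positive outputs, while almost every trajectory is unbounded (see Theorem \ref{thm:shift}).

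For the symmetric model with $\rho<2/3$ and for the asymmetric model, our conditions are only sufficient, and we have not determined the exact regions. Also, $r^*(\rho)$ is the threshold for the snapback property of $E_0$, and chaos of another origin may occur below it. Our results do not address whether the model has chaotic attractors.

\end{document}
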